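# Multi-label Learning with Missing Labels at the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor of rank $\theta$ with $d$ features and $L$ labels has $k=\theta(d+L-\theta)$ parameters. We study how well it can be learned from $m$ randomly observed entries of an $n\times L$ label matrix, when $n,d,L,\theta$ grow proportionally. Under a flatness condition, we give a polynomial-time algorithm whose mean squared error is at most $\sigma^2k(1-k/nL)/(m-k)$, up to any prescribed tolerance. Here $\sigma^2$ is the noise variance. We prove that no estimator has a better guarantee. In particular, $(1+\epsilon)k$ noiseless entries suffice for matrix completion to any accuracy. Near full rank, the algorithm tolerates more missing entries than the trace norm by an unbounded factor. The proof combines an inequality for the tail singular values with a state evolution theorem for entrywise sampling.

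## 1 Introduction

In multi-label learning, correlations between labels are often modeled by giving the predictor $W\in\mathbb R^{d\times L}$ a low rank $\theta$. The number of parameters then falls from $dL$ to $k=\theta(d+L-\theta)$. This saving matters most when labels are missing (Yu et al., 2014). If the feature matrix is the identity, the problem is matrix completion.

The usual surrogate for the rank is the trace norm. Hu et al. (2013) and Xu et al. (2014) instead penalize only the singular values beyond the first $\theta$. Xu et al. seek a fast learning rate and better recovery of the low-rank structure. Their experiments take $\theta$ between 20% and 80% of $L$. Their motivating example is a $3\times4$ matrix of rank two, which the tail sum completes and the trace norm does not. That matrix has ten parameters and exactly ten observed entries. This raises two questions. Can large matrices of proportional rank be learned efficiently from about $k$ entries? What is the best error when more are available?

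Existing theory gives the order of magnitude. Completion is possible from $k$ entries times constants and logarithms (Candès and Recht, 2009; Keshavan et al., 2010; Cai et al., 2026; Hariri, 2026; Yan et al., 2026), and the error is of order $k/m$ up to such factors (Koltchinskii et al., 2011). The exact constant is known when $m$ is much larger than $k$ (Chen et al., 2019). Success near $m=k$ has been observed in experiments (Tanner and Wei, 2013). With all entries observed, Donoho and Gavish (2014) show that the parameter count is an asymptotic lower bound on the denoising risk. The trace norm misses this bound by a factor of up to three.

Message passing can give exact constants. Romanov and Gavish (2018) combine it with singular value shrinkage, and Xue et al. (2017, 2019) use the divergence-free denoisers of Ma and Ping (2017). Our iteration follows the latter design. For such denoisers, state evolution has been proved for Gaussian or rotationally invariant measurements (Berthier et al., 2020; Fletcher et al., 2018). Dudeja et al. (2023) need much less randomness, but their nonlinearities act entrywise. He et al. (2026) study denoising at proportional rank under non-Gaussian noise, and relate an MMSE dimension to the parameter count.

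In this paper, we show that the optimal error with randomly observed labels is
$$\sigma^2\,\frac{k\,(1-k/nL)}{m-k},$$
and that a bounded number of singular value decompositions attains it to any tolerance (Theorems 2 and 7). To our knowledge, no polynomial-time method was previously proved to reach the parameter count from random entries at proportional rank. We do not use the local Rademacher bound of Xu et al., and our algorithm differs from theirs. The tail singular values enter through Theorem 3.

## 2 Missing Labels and Flat Predictors

Let the rows of $X\in\mathbb R^{n\times d}$ be the feature vectors, and assume that $X$ has rank $d$. Let the columns of $Q$ be an orthonormal basis of its column space, and put $\Pi=QQ^T$. The labels are
$$y_{ij}=(XW)_{ij}+\xi_{ij},\qquad \operatorname{rank}W\le\theta .$$
We observe $y_{ij}$ when $\Omega_{ij}=1$, where the $\Omega_{ij}$ are independent Bernoulli variables of mean $\delta\in(0,1]$.

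The noise variables are independent, centered, and independent of $\Omega$. We allow two cases:

* They are $\mathcal N(0,\sigma^2)$.
* They are uniformly bounded, and their variances average to $\sigma^2+o(1)$ along all but $o(n)$ rows and columns.

Put $N=nL$, $m=\delta N$ and $M=XW/\sqrt L$. The error of an estimator is $\mathcal L(\widehat W)=\|X\widehat W-XW\|_F^2/N$. We write $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. We also use $\langle A,B\rangle_n=\operatorname{tr}(A^TB)/n$, with norm $\|\cdot\|_n$. Constants $C$ do not depend on $n$.

As $n\to\infty$, we assume
$$L/n\to\gamma\in(0,\infty),\qquad d/L\to c,\qquad \theta/L\to\alpha\in(0,\min\{c,1\}).$$
Then
$$k/N\to\rho:=\gamma\,[\,c-(c-\alpha)(1-\alpha)\,]<\gamma c\le1 .$$

Some incoherence is necessary, since a signal concentrated on a few entries may go unobserved.

**Definition.** A sequence of matrices $A$, possibly random, is *diffuse* if
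$$\mathbb E\sum_{i,j}A_{ij}^2\,\mathbf 1\{|A_{ij}|>\tau_n\}=o(n)\quad\text{whenever }\sqrt n\,\tau_n\to\infty .$$
A deterministic sequence $(X,W)$ is *$\kappa$-flat* if $\limsup\|M\|\le\kappa$ and, for every integer $p\ge0$, the following are diffuse: $M(M^TM)^p$, the traceless part of $(M^TM)^p$, and the traceless part of $\Pi(MM^T)^p$.

Diffuseness is preserved by linear combinations and by uniform approximation in operator norm. Hence the powers in the definition can be replaced by continuous functions.

The condition $\sum A_{ij}^4=O(1)$ implies diffuseness, and this covers the standard random models. Suppose that $\Pi-(d/n)I$ is diffuse, and that $Q^TM$ has independent Haar singular vectors and arbitrary bounded singular values. Each matrix in the definition is a Lipschitz function of the Haar matrices. By concentration on the special orthogonal group, its centered entries have fourth moments $O(n^{-2})$, and their $\ell_4$ norm is almost surely bounded. So the sequence is almost surely flat. The condition on $\Pi$ is trivial for $X=I$, and it holds for Gaussian $X$ by the same argument.

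The noise model includes binary labels $y_{ij}=\pm1$ with means $(XW)_{ij}$. Flatness then gives the variance condition with $\sigma^2=1-\lim\|M\|_n^2$.

We use the following result from random matrix theory.

**Theorem 1** (Dozier and Silverstein, 2007a,b). *Let $A\in\mathbb R^{d\times L}$ have bounded norm, and let the eigenvalue distribution of $A^TA$ converge to $\mu_0$. Let $B=A+\sqrt{\nu/L}\,G$, where $G$ is standard Gaussian. Then the eigenvalue distribution of $B^TB$ converges almost surely to a law $\mu_\nu$ determined by $\mu_0,\nu,c$. For $u>0$, the nonnegative numbers $s=\int(\lambda+u)^{-1}d\mu_\nu$ and $\tilde s=s+(c-1)/u$ satisfy*
$$s=\int\frac{1+\nu s}{\lambda+u(1+\nu s)(1+\nu\tilde s)}\,d\mu_0(\lambda).\tag{1}$$
*If $\nu>0$, then $\mu_\nu$ has a continuous density on $(0,\infty)$.*

It follows from the matrix model that $\mu_\nu$ has compact support and mean $\int\lambda\,d\mu_0+\nu c$. By Mirsky's inequality for singular values, it depends weakly continuously on $(\mu_0,\nu)$ when the supports are uniformly bounded.

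## 3 The Optimal Error for Multi-label Learning

In this section we bound the error of every estimator from below. We then prove the inequality on tail singular values that motivates the algorithm.

**Theorem 2.** *Let $X$ be arbitrary and let the noise be Gaussian with $\sigma>0$. Let $XW=a\,QUV^T/\sqrt L$, where $U\in\mathbb R^{d\times\theta}$ and $V\in\mathbb R^{L\times\theta}$ are independent standard Gaussian matrices. Then*
$$\liminf_{a\to\infty}\ \liminf_{n\to\infty}\ \inf_{\widehat W}\mathbb E\,\mathcal L(\widehat W)\ \ge\ \begin{cases}\sigma^2\rho(1-\rho)/(\delta-\rho),&\delta>\rho,\\ \infty,&\delta\le\rho.\end{cases}$$

**Proof.** We use the van Trees method (Gill and Levit, 1995). The Jacobian of $XW$ with respect to $\vartheta=(U,V)$ is $a\mathcal A$, where
$$\mathcal A(\dot U,\dot V)=Q(\dot UV^T+U\dot V^T)/\sqrt L .$$
Let $P_\Omega$ project onto the observed entries. Fix $\varepsilon>0$ and put
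$$\Gamma=\mathcal A^TP_\Omega\mathcal A,\qquad \mathcal B=(\Gamma+\varepsilon)^{-1}\mathcal A^T,\qquad \tau=\mathbb E\operatorname{tr}(\mathcal A\mathcal B)/N .$$
Let $\pi$ be the joint density of $\vartheta$ and the observations, given $\Omega$. Taking divergences column by column, define
$$\Sigma=\frac{\sigma^2}{a}\,\frac{\operatorname{div}_\vartheta(\pi\mathcal B)}{\pi}=\mathcal B^T\mathcal A^TP_\Omega\xi+\frac{\sigma^2}{a}\,(\operatorname{div}\mathcal B-\mathcal B^T\vartheta).$$
Integration by parts gives $\mathbb E\langle X\widehat W-XW,\Sigma\rangle=\sigma^2\tau N$.

The two terms of $\Sigma$ are uncorrelated. The first has second moment $\sigma^2\,\mathbb E\operatorname{tr}(\mathcal B^T\Gamma\mathcal B)\le\sigma^2\tau N$. For the second, Gaussian integration by parts gives
$$\mathbb E|\operatorname{div}\mathcal B-\mathcal B^T\vartheta|^2\le\mathbb E\|\mathcal B\|_F^2+\sum_l\mathbb E\|\partial_l\mathcal B\|_F^2\le C_\varepsilon N .$$
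Here we used that $\vartheta$ has $O(N)$ coordinates, that $\|\partial_l\mathcal A\|_F=O(1)$, and that $\|\mathcal A\|$ has bounded moments. Since $|x|^2\ge2\langle x,\Sigma\rangle-|\Sigma|^2$,
$$\mathbb E\,\mathcal L(\widehat W)\ge\sigma^2\tau-C_\varepsilon\sigma^4/a^2 .$$

It remains to bound $\tau$. Let $q_e$ be the value of $(\mathcal A\mathcal B)_{ee}$ when $\Omega_e$ is set to zero. It is independent of $\Omega_e$. By the Sherman–Morrison formula, $(\mathcal A\mathcal B)_{ee}=q_e/(1+q_e)$ when $\Omega_e=1$. Put $h=N^{-1}\sum_e\mathbb E[q_e/(1+q_e)]<1$. Jensen's inequality gives
$$\tau\ge\delta h+(1-\delta)\frac h{1-h}.\tag{2}$$

In the basis $Q$, the operator $\mathcal A\mathcal A^T$ is $\Delta\mapsto(UU^T\Delta+\Delta VV^T)/L$. It has rank $k$. With probability tending to one, its nonzero eigenvalues exceed a constant $c_0>0$. On that event,
$$\operatorname{tr}\,\Gamma(\Gamma+\varepsilon)^{-1}\ge k-\varepsilon\operatorname{tr}(\mathcal A\mathcal B)/c_0 .$$
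The left side is nonnegative and has mean $\delta hN$. Hence $\delta h\ge\rho-\varepsilon\tau/c_0-o(1)$.

Now let $\varepsilon\to0$. If $\liminf_n\tau$ is unbounded, the theorem follows. Otherwise $h\ge\rho/\delta-O(\varepsilon)$ along a subsequence attaining the lower limit. If $\delta\le\rho$, this contradicts (2) or $h<1$. If $\delta>\rho$, then (2) gives in the limit
$$\tau\ge\rho+\frac{(1-\delta)\rho}{\delta-\rho}=\frac{\rho(1-\rho)}{\delta-\rho}.\qquad\blacksquare$$

The prior in Theorem 2 is almost surely flat when $\Pi-(d/n)I$ is diffuse. The same expression is the error of least squares in a known generic $k$-dimensional subspace under erasures (see Haikin et al., 2017). To attain it, we must therefore denoise as well as if the rank-$\theta$ matrices formed a subspace.

For a smooth function $f$, consider the shrinkage rule $F_f(Y)=\Pi Yf(Y^T\Pi Y)$. Write $f[x,y]=(f(x)-f(y))/(x-y)$, extended by continuity, and write $\lambda f$ for the function $\lambda\mapsto\lambda f(\lambda)$. Define
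$$b_\nu(f)=\gamma\Big((c-1)\int f\,d\mu_\nu+\iint(\lambda f)[x,y]\,d\mu_\nu(x)\,d\mu_\nu(y)\Big),$$
$$\operatorname{err}_\nu(f)=\gamma\int\lambda(1-f)^2d\mu_\nu-\gamma c\nu+2\nu\,b_\nu(f).$$
These are the limiting divergence per entry of $F_f$ and Stein's estimate of its error. Note that $b_\nu(1)=\gamma c$ and $b_\nu((\lambda+u)^{-1})=\gamma us\tilde s$.

**Theorem 3.** *If $\mu_0(\{0\})\ge1-\alpha$ and $\nu>0$, then $\inf_f\operatorname{err}_\nu(f)\le\rho\nu$.*

**Proof.** Put $\beta=1-\alpha$. Equation (1) gives $\nu us\tilde s\le1$. Multiplying by $u$ and letting $u\to0$ shows that $\mu_\nu(\{0\})\le(1-c)_+<\beta$. So there is $\lambda_*>0$ with $\mu_\nu([0,\lambda_*])=\beta$, and the density is bounded near $\lambda_*$.

We first bound the tail by a classical argument (compare Schott, 1984). In Theorem 1, take $A$ with its last $L-\theta$ columns equal to zero. Project $B$ onto the span of its first $\theta$ columns. The result has rank $\theta$, and the residual has expected squared norm $\nu(d-\theta)(L-\theta)/L$. This bounds the expected sum of the squared singular values of $B$ beyond the first $\theta$. By Fatou's lemma,
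$$\int_{[0,\lambda_*]}\lambda\,d\mu_\nu\le\nu\beta(c-\alpha).\tag{3}$$

Let $\chi(x)=\chi_0((x-\lambda_*)/h)$, where $\chi_0$ decreases smoothly from $1$ on $(-\infty,-1]$ to $0$ on $[1,\infty)$. Put
$$\varphi(x,y)=\frac{(\chi(x)-\chi(y))^2}{x-y},\qquad f(x)=1-\chi(x)-2\nu\int\varphi(x,y)\,d\mu_\nu(y).$$
The term $1-\chi$ removes the tail. The integral corrects for repulsion between head and tail, in the manner of Stein (1974).

Let $x,y,z$ be independent with law $\mu_\nu$. Expanding, and using the antisymmetry of $\varphi$, we find
$$c\nu-\operatorname{err}_\nu(f)/\gamma=2\nu(c-1)\,\mathbb E\chi(x)-\mathbb E\,x\chi(x)^2+2\nu\,\mathbb EK_2+4\nu^2\,\mathbb EK_3,\tag{4}$$
where
$$K_2=(\lambda\chi)[x,y]\,\big(1-(\chi(x)-\chi(y))^2\big),\qquad K_3=\frac{x\varphi(x,z)-y\varphi(y,z)}{x-y}-x\varphi(x,y)\varphi(x,z).$$

Suppose first that all the points lie outside the window $[\lambda_*-h,\lambda_*+h]$. Then $K_2=1$ if $x,y<\lambda_*$, and $K_2=0$ otherwise. If $x,y,z$ lie on the same side, then $K_3=0$. If they do not, the sum of $K_3$ over the six permutations is
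$$2\Big(\frac{x}{(x-y)(x-z)}+\frac{y}{(y-x)(y-z)}+\frac{z}{(z-x)(z-y)}\Big)=0 .$$
Coincident points are covered by continuity.

To handle the window, put $\ell_x=(h+|x-\lambda_*|)^{-1}$. If $\chi(x)\ne\chi(y)$, the segment from $x$ to $y$ meets the window. Hence $|\chi[x,y]|\le C\min\{\ell_x,\ell_y\}$. The same bound holds for $K_2$ and $\varphi(x,y)$, and
$$|\partial_x\varphi(x,z)|\le C\ell_x\min\{\ell_x,\ell_z\}.$$
In the first term of $K_3$, use the derivative bound if $2|x-y|\min\{\ell_x,\ell_y\}\le1$, and the bound on $\varphi$ otherwise. It follows that $|K_3|$ is at most $C$ times the product of the two smallest of $\ell_x,\ell_y,\ell_z$. The window has mass $O(h)$, and $\mathbb E\ell_x=O(\log(1/h))$. So configurations meeting the window contribute $O(h\log^2(1/h))$.

As $h\to0$, the right side of (4) therefore tends to
$$2\nu(c-1)\beta+2\nu\beta^2-\int_{[0,\lambda_*]}\lambda\,d\mu_\nu .$$
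By (3), this is at least $\nu\beta(c-\alpha)$, which proves the theorem. $\blacksquare$

## 4 Algorithm

We first show that the trace norm does not reach the parameter count.

**Proposition 4.** *Let $X=I$, $n=L$ and $\sigma=0$. Let $M$ be flat, with its $\theta$-th singular value at least a constant $c_0>0$. If $(1-\delta)/\delta>(1-\alpha)^3/\alpha$, then any minimum trace norm completion has $\liminf_n\mathbb E\mathcal L>0$.*

**Proof.** Let $M=U\Sigma V^T$ be the thin SVD, and put $P=I-UU^T$ and $P'=I-VV^T$. Let $\Delta$ be the restriction of $UV^T$ to the missing entries. Then $\mathbb E\langle UV^T,\Delta\rangle=(1-\delta)\theta$. By flatness,
$$\mathbb E\|P\Delta P'\|_F^2=\delta(1-\delta)\sum_{i,j}(UV^T)_{ij}^2P_{ii}P'_{jj}=\delta(1-\delta)\alpha(1-\alpha)^2n+o(n).$$
Since $P\Delta P'$ has rank at most $n-\theta$, the hypothesis gives
$$\mathbb E\|P\Delta P'\|_*\le\mathbb E\langle UV^T,\Delta\rangle-c_1n$$
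for some $c_1>0$ and all large $n$.

Put $A=\Delta V\Sigma^{-1/2}$ and $B=P'\Delta^TU\Sigma^{-1/2}$. Then
$$M-t\Delta=(U\Sigma^{1/2}-tA)(V\Sigma^{1/2}-tB)^T-t^2AB^T-tP\Delta P'.$$
The inequality $\|A_1A_2^T\|_*\le(\|A_1\|_F^2+\|A_2\|_F^2)/2$ yields
$$\|M-t\Delta\|_*\le\|M\|_*-t\langle UV^T,\Delta\rangle+t\|P\Delta P'\|_*+t^2\theta/c_0 .$$
The matrix $M-t\Delta$ is feasible. Taking $t>0$ small, any minimizer $\widehat M$ satisfies $\mathbb E\|\widehat M\|_*\le\|M\|_*-c_2n$ with $c_2>0$. Hence $\mathbb E\|\widehat M-M\|_F\ge c_2\sqrt n$. $\blacksquare$

The parameter count permits a missing fraction $1-\rho=(1-\alpha)^2$. At $\alpha=0.8$ this is 4%, while the trace norm already fails at 1%. The ratio diverges as $\alpha\to1$.

Our algorithm alternates a correction on the observed labels with singular value shrinkage. The shrinkage rule is fitted by least squares, so the spectrum of $W$ need not be known. Fix $u_0\ge(\kappa^2+\sigma^2)/(\delta\sqrt\gamma)$, and put
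$$u_j=u_0+j,\qquad G_u(Y)=\Pi Y(Y^T\Pi Y+u)^{-1}.$$

> **Algorithm 1.** Input: $X$, the observed labels, $\delta,\rho,u_0$ and an integer $K$. Set $\widehat M_0=0$. For $t=0,\dots,K-1$:
>
> 1. Set $Y_t=\widehat M_t+\delta^{-1}\,\Omega\circ(y/\sqrt L-\widehat M_t)$ and $B=Q^TY_t$.
> 2. For $j=1,\dots,K$, set $b_{t,j}=u_j\operatorname{tr}(BB^T+u_j)^{-1}\operatorname{tr}(B^TB+u_j)^{-1}/N$ and $A_j=G_{u_j}(Y_t)-b_{t,j}Y_t$.
> 3. Let $w_t\in\mathbb R^K$ minimize $\|Y_t-\sum_jw_jA_j\|_n^2+|w|^2/K$. Set $\widehat M_{t+1}=\sum_jw_{t,j}A_j$.
>
> Return $\widehat W=\sqrt L\,X^{+}\big[(1-\rho)\widehat M_K+\rho Y_{K-1}\big]$.

For fixed $K$, this takes $O(n^3)$ arithmetic operations.

### 4.1 State Evolution

Put
$$S=\Omega/\delta-1,\qquad \Xi=\Omega\circ\xi/(\delta\sqrt L),\qquad E_t=M-\widehat M_t .$$
Then $Y_t=M+Z_t$, where $Z_t=S\circ E_t+\Xi$. The same mask is used in every round, so $E_t$ depends on $S$. We show that $Z_t$ nevertheless acts like fresh noise.

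Identify $n\times L$ matrices with vectors indexed by entries $e=(i,j)$. Let $\mathbf 1_e$ be a coordinate vector, and regard $S$ as a diagonal operator. A superscript $(e)$ denotes the value of a quantity when $S_e$ and $\Xi_e$ are set to zero. This value is independent of $(S_e,\Xi_e)$. Write $D_eA=A-A^{(e)}$.

Call a uniformly bounded family of random variables $(a_e)$ *negligible* if $\mathbb E\sum_e|a_e|=o(N)$. Equivalently, $\mathbb E\sum_ea_e^2=o(N)$. Splitting at a level $\tau_n$ for which $\sqrt n\tau_n\to\infty$ slowly gives
$$A\text{ diffuse and }(a_e)\text{ negligible}\quad\Longrightarrow\quad\mathbb E\sum_eA_e^2|a_e|=o(n).\tag{5}$$

Let $H$ be a random $N\times N$ matrix with $\|H\|\le C$ and $\|H^{(e)}\|\le C$. Call it *slow* if $(\|D_eH\|)_e$ is negligible. Call it *spread* if $(\max_{e'}|H_{ee'}|)_e$ is negligible.

**Lemma 5.** *Let $T=H_pSH_{p-1}S\cdots SH_1$, where all the $H_i$ are slow. Suppose that they are all spread, except possibly $H_p$ when $p\ge2$. Then $(T_{ee})_e$ is negligible.*

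**Proof.** We use induction on $p$. The case $p=1$ is immediate. Otherwise write $T=T'SH_1$. Then
$$\sum_eT_{ee}^2=\sum_gS_gA_g,\qquad A_g=(H_1\operatorname{diag}(T)\,T')_{gg}.$$
Since $\mathbb E\,S_gA_g^{(g)}=0$, it suffices to show that $(D_gA_g)_g$ is negligible. We pass from $A_g$ to $A_g^{(g)}$ in three steps.

First, replace each explicit $S$ in $T$ by $S-S_g\mathbf 1_g\mathbf 1_g^T$. This changes $T$ by a bounded number of rank-one matrices of bounded norm. So the change of its diagonal has bounded $\ell_1$ norm, and $A_g$ changes by at most $C\max_e|(H_1)_{ge}|$. This is negligible because $H_1$ is spread.

Second, make the same replacement in $T'$. On expanding, $T'\mathbf 1_g$ changes by a bounded number of terms. Each is a bounded vector times $(H_qS\cdots SH_2)_{gg}$ for some $2\le q<p$. These factors are negligible by induction.

Third, replace each $H_i$ by $H_i^{(g)}$. This changes $A_g$ by at most $C\sum_i\|D_gH_i\|$, which is negligible. $\blacksquare$

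Let $\mathcal F$ be the linear span of the functions $(\lambda+u_j)^{-1}$, $j\ge1$. The next theorem treats the iteration with deterministic coefficients.

**Theorem 6.** *Let $(X,W)$ be flat, let the eigenvalue distribution of $M^TM$ converge to $\mu_0$, and let the noise be bounded. Run Algorithm 1 with fixed vectors $w_t$ and with $b_{t,j}=b_{\nu_t}((\lambda+u_j)^{-1})$, where $\nu_t$ is defined recursively by*
$$v_t=\lim_n\|E_t\|_n^2,\qquad \nu_t=\frac{(1-\delta)v_t+\sigma^2}{\delta}.$$
*If $\nu_r\le\sqrt\gamma\,u_0$ for all $r<t$, then $v_t$ exists as a constant limit in $L^2$. If also $\nu_t\le\sqrt\gamma\,u_0$, then for $f\in\mathcal F$ and $F=F_f(Y_t)$ the following limits hold in $L^2$:*
$$\|Z_t\|_n^2\to\nu_t,\qquad\langle Z_t,M\rangle_n\to0,\qquad\langle Z_t,F\rangle_n\to\nu_t\,b_{\nu_t}(f),$$
$$\langle Y_t,F\rangle_n\to\gamma\int\lambda f\,d\mu_{\nu_t},\qquad\|F\|_n^2\to\gamma\int\lambda f^2\,d\mu_{\nu_t}.$$
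*The empirical expression in step 2 of the algorithm also converges to $b_{t,j}$.*

**Proof.** Each $E_{r+1}$ is a deterministic function of $Z_r$. By the resolvent identity, its Jacobian $J_r$ is bounded, and is Lipschitz from the Frobenius norm to the operator norm. Also, $E_{r+1}$ is a multiple of $Z_r$ plus a matrix of bounded operator norm. So the rows and columns of $E_r$, $Z_r$ and $Z_r^{(e)}$ have uniformly bounded Euclidean norms.

Write $A\simeq A'$ if $\mathbb E\|\operatorname{diag}(A-A')\|_F^2=o(n)$. A diffuse square matrix is $\simeq0$. We prove the following by induction on $t$:

* **(a)** $E_0,\dots,E_t$ are diffuse.
* **(b)** $J_0,\dots,J_{t-1}$ are spread.
* **(c)** $E_tE_t^T\simeq v_tI$ and $E_t^TE_t\simeq(v_t/\gamma)I$ for a constant $v_t$.

For $t=0$ these follow from flatness. Assume them for $t$, and drop the index $t$ from $E,Z,Y,\nu$.

*Step 1: the influence of one entry.* Put $\omega_e=\sum_{r\le t}|Z_{r,e}|$. By (a), $\omega$ is diffuse. It is also negligible, since $\sum_e\omega_e^2=O(n)$. Put $\zeta_{r,e}=S_eE_{r,e}^{(e)}+\Xi_e$. We have
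$$D_eZ_r=S^{(e)}D_eE_r+Z_{r,e}\mathbf 1_e=S\,D_eE_r+\zeta_{r,e}\mathbf 1_e .$$
By induction on $r$, the first form bounds $\|D_eZ_r\|_F$, $\|D_eE_r\|_F$ and $|\zeta_{r,e}|$ by $C\omega_e$. In particular, the $J_r$ are slow. The second form and Taylor's formula give
$$D_eE=\sum_{r<t}\zeta_{r,e}\,T_r\mathbf 1_e+O(\omega_e^2),\qquad T_r=J_{t-1}SJ_{t-2}\cdots SJ_r,\tag{6}$$
with the remainder in Frobenius norm. Write $\zeta_e=\zeta_{t,e}$, so that $Z_e-\zeta_e=S_eD_eE_e$. Lemma 5 and (5) give
$$\mathbb E\sum_e(D_eE_e)^2=o(n),\qquad\mathbb E\sum_e(Z_e-\zeta_e)^2=o(n).\tag{7}$$

*Step 2: a Stein identity.* Call a matrix-valued map $\Phi(Z)$ *regular* if $\|\Phi\|_F=O(\sqrt n)$, $\|\nabla\Phi\|=O(1)$, and $\nabla\Phi$ has a Lipschitz constant $\ell_n=o(\sqrt n)$. These bounds are required only on the convex set of matrices with the row and column bounds above. We claim that, for regular $\Phi$ with values in $\mathbb R^{n\times L}$,
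$$\mathbb E\sum_eZ_e\Phi_e=\mathbb E\sum_eZ_e^2\,(\nabla\Phi)_{ee}+o(n).\tag{8}$$

We have $\mathbb E\,\zeta_e\Phi_e^{(e)}=0$. So by (7), the left side equals $\mathbb E\sum_e\zeta_eD_e\Phi_e+o(n)$. The family $\min\{1,\ell_n\omega_e\}$ is negligible, so $\nabla\Phi$ is slow. By (6),
$$D_e\Phi_e=\zeta_e(\nabla\Phi)_{ee}+\sum_{r<t}\zeta_{r,e}(\nabla\Phi\,S\,T_r)_{ee}+O\big(\omega_e^2+\omega_e\min\{1,\ell_n\omega_e\}\big).$$
By Lemma 5, every term after the first is bounded by $\omega_e$ times a negligible family. Now (5) and (7) give (8).

*Step 3: row and column sums.* For $e=(i,j)$, put
$$z_e=Z_e^2-\frac{1-\delta}{\delta}E_e^2-\mathbb E\,\Xi_e^2,\qquad x_i=\sum_jz_{ij}.$$
The $x_i$ are bounded, and $|D_ex_i|\le C\omega_e$. Define $z_e'$ like $z_e$, with $\zeta_e$ and $E_e^{(e)}$ in place of $Z_e$ and $E_e$.

By (7), $\mathbb E\sum_e|z_e-z_e'|=o(n)$. Since $\mathbb ES_e^2=(1-\delta)/\delta$ and $\mathbb ES_e\Xi_e=0$, we have $\mathbb E\,z_e'x_i^{(e)}=0$. Also $|z_e'|\le C(\omega_e^2+E_e^2+1/n)$. Hence, by (5),
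$$\mathbb E\sum_ix_i^2=\mathbb E\sum_ez_e'D_ex_i+o(n)=o(n).$$
The same argument applies to columns. With (c) and the assumption on the noise, this gives
$$ZZ^T\simeq\nu I,\qquad Z^TZ\simeq(\nu/\gamma)I.\tag{9}$$

*Step 4: the resolvent.* Fix $u>\nu/\sqrt\gamma$. Put $\eta=\sqrt u$, and take $s,\tilde s$ from Theorem 1. With $\widehat Q=\operatorname{diag}(Q,I_L)$, define
$$R=\widehat Q\begin{pmatrix}\eta I&Q^TY\\Y^TQ&-\eta I\end{pmatrix}^{-1}\widehat Q^T,\qquad R_0=\widehat Q\begin{pmatrix}\eta(1+\nu s)I&Q^TM\\M^TQ&-\eta(1+\nu\tilde s)I\end{pmatrix}^{-1}\widehat Q^T.$$
Both have norm at most $1/\eta$. With $B=Q^TY$, the diagonal blocks of $R$ are $\eta Q(BB^T+u)^{-1}Q^T$ and $-\eta(B^TB+u)^{-1}$. Its upper right block is $G_u(Y)$. We use $i$ for indices in the first block and $j$ for indices in the second.

Put $\bar R=\operatorname{diag}(\gamma\eta\tilde sI_n,\,-\eta sI_L)$. By (1), the diagonal blocks of $R_0$ and $\bar R$ have the same limiting normalized traces. Flatness therefore shows that $R_0-\bar R$ is diffuse.

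Let $\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, and define $\mathcal M$ from $M$ in the same way. The resolvent identity gives
$$\Delta:=R-R_0=-R_0(\mathcal Z+\mathcal V_0)R,\qquad\mathcal V_0=\operatorname{diag}(-\nu\eta sI_n,\ \nu\eta\tilde sI_L).$$
Let $\mathcal V$ be diagonal, with $\mathcal V_{ii}=\sum_jZ_{ij}^2R_{jj}$ and $\mathcal V_{jj}=\sum_iZ_{ij}^2R_{ii}$.

Call a regular square matrix $\Psi(Z)$ of size $n+L$ a *test matrix* if $\|\Psi\|=O(1)$ and its Jacobian has rank $o(N)$, uniformly in $Z$. Multiplication by a bounded deterministic matrix preserves this property.

Apply (8) to $\Phi_{ij}=(R\Psi)_{ij}+(R\Psi)_{ji}$. Differentiating $R$ contributes
$$-R_{jj}(R\Psi)_{ii}-R_{ii}(R\Psi)_{jj}-R_{ij}\Phi_{ij}$$
to $(\nabla\Phi)_{ee}$. The last term is negligible, since $\sum R_{ij}^2=O(n)$. Differentiating $\Psi$ contributes the diagonal of a bounded operator of rank $o(N)$, which is also negligible. We now use (5), and then repeat the argument without $R$. This gives
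$$\mathbb E\operatorname{tr}[(\mathcal Z+\mathcal V)R\Psi]=o(n),\qquad\mathbb E\operatorname{tr}[\mathcal Z\Psi]=o(n).\tag{10}$$
Applying the first identity to $\Psi R_0$, we obtain
$$|\mathbb E\operatorname{tr}(\Delta\Psi)|\le u^{-1}\,\mathbb E\big[\|\mathcal V-\mathcal V_0\|_F\|\Psi\|_F\big]+o(n).\tag{11}$$

Take $\Psi=\operatorname{diag}\Delta$, whose Jacobian has rank at most $n+L$, and put $a^2=\mathbb E\|\Psi\|_F^2$. By the Schur test, $Z\circ Z$ has bounded norm. By (9), its norm is at most $\nu/\sqrt\gamma+o(1)$ after deleting a set of rows and columns of expected size $o(n)$. Since the diagonal entries of $\Delta$ are bounded and $R_0\simeq\bar R$, it follows that
$$\big(\mathbb E\|\mathcal V-\mathcal V_0\|_F^2\big)^{1/2}\le\frac{\nu}{\sqrt\gamma}\,a+o(\sqrt n).$$
As $u>\nu/\sqrt\gamma$, inequality (11) forces $a^2=o(n)$. Thus $\mathcal V\simeq\mathcal V_0$, and
$$\mathbb E\operatorname{tr}(\Delta\Psi)=o(n)\quad\text{for every test matrix }\Psi.\tag{12}$$

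*Step 5: $\Delta$ is diffuse.* Let $\sqrt n\tau_n\to\infty$. Take a smooth odd function $\phi$ with $0\le x\phi(x)\le x^2$, which vanishes for $|x|\le1/2$ and equals $x$ for $|x|\ge1$. Define $P=\tau_n\phi(\Delta/\tau_n)$ entrywise. For a constant $\Lambda$, put
$$\Psi=P(I+P^2/\Lambda^2)^{-1}.$$
This matrix has norm at most $\Lambda$. Its Jacobian is bounded and has Lipschitz constant $O(1+1/\tau_n)$. The rank of the Jacobian is at most the number of entries of $\Delta$ exceeding $\tau_n/2$ in absolute value, which is $O(n/\tau_n^2)=o(N)$. So $\Psi$ is a test matrix.

Moreover, $\|P-\Psi\|_*\le\|P\|_F^2/\Lambda$. Thus (12) gives $\mathbb E\operatorname{tr}(\Delta P)\le Cn/\Lambda+o(n)$. Since $\Lambda$ is arbitrary, $\Delta$ is diffuse, and hence so is $R-\bar R$.

*Step 6: closing the induction.* The block $G_u(Y)$ of $R-\bar R$ is diffuse. This gives (a) for $t+1$.

Let $\epsilon_l$ be the largest absolute entry in row $l$ of $R-\bar R$. Taking $\tau_n=n^{-1/4}$ in the definition of diffuseness gives $\mathbb E\sum_l\epsilon_l^2=o(n)$. Now
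$$\frac{\partial\,G_u(Y)_{ij}}{\partial Z_{i'j'}}=-R_{ii'}R_{jj'}-R_{ij'}R_{ji'}=\gamma us\tilde s\,\mathbf 1\{(i,j)=(i',j')\}+O(\epsilon_i+\epsilon_j).$$
The first term is cancelled by the multiple of $Y$ subtracted in the algorithm. So $J_t$ is spread, which is (b).

The matrix $E_{t+1}$ is a linear combination of $M$, $Z$ and the matrices $G_{u_j}(Y)$. For (c), it suffices to show that $AA'^T$ and $A^TA'$ are $\simeq$ constant multiples of the identity, for each pair $A,A'$ of these.

* For $(M,M)$ use flatness. For $(Z,Z)$ use (9).
* For $(Z,M)$, use (10) with $\Psi=\mathcal M\operatorname{diag}(\mathcal Z\mathcal M)$. This gives $\mathcal Z\mathcal M\simeq0$.
* For $(Z,G_u)$, use (10) with $\Psi=\operatorname{diag}((\mathcal Z+\mathcal V_0)R)$. This gives $\mathcal ZR\simeq-\mathcal V_0\bar R$, and in particular $ZG_u^T\simeq\nu\gamma us\tilde s\,I$.
* For $(G_u,M)$, use (12) with $\Psi=\mathcal M\operatorname{diag}(\Delta\mathcal M)$. This gives $R\mathcal M\simeq R_0\mathcal M$, and flatness applies.
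* For $(G_u,G_{u'})$ with $u\ne u'$, use partial fractions and $R\simeq\bar R$. The case $u=u'$ follows because $\|G_u-G_{u'}\|\le C|u-u'|$.

These $\Psi$ are test matrices because the rows and columns of $Z$ are bounded. The induction is complete. Taking traces in the relations above, and in $R\simeq\bar R$, gives all the stated limits. $\blacksquare$

### 4.2 Error of the Algorithm

We now combine Theorems 3 and 6.

**Theorem 7.** *Let $\delta>\rho$ and $\varepsilon>0$. There is $K$, depending only on $\varepsilon,\kappa,\sigma,\delta,\gamma,c,\alpha,u_0$, such that for every $\kappa$-flat sequence the output of Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal L(\widehat W)\ \le\ \sigma^2\,\frac{\rho(1-\rho)}{\delta-\rho}+\varepsilon .$$

**Proof.** Suppose first that the noise is bounded. By passing to subsequences, we may assume that the eigenvalue distribution of $M^TM$ converges to some $\mu_0$. This law is supported on $[0,\kappa^2]$ and has $\mu_0(\{0\})\ge1-\alpha$. Put $v_0=\gamma\int\lambda\,d\mu_0\le\kappa^2$.

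For smooth $f$, write $b=b_\nu(f)$ and define
$$V_\nu(f)=\gamma\int\lambda f^2d\mu_\nu-2(1+b)\gamma\int\lambda f\,d\mu_\nu+(1+b)^2(v_0+\nu)-\nu .$$
Let $f_w=\sum_jw_j(\lambda+u_j)^{-1}$. By Theorem 6, fixed coefficients $w$ in round $t$ give
$$v_{t+1}=V_{\nu_t}(f_w),\qquad\langle E_{t+1},Z_t\rangle_n\to0 .$$
The objective in step 3 converges to $\nu_t+V_{\nu_t}(f_w)+|w|^2/K$. Choose $w_t$ to minimize this limit. Comparison with $w=0$ gives $v_{t+1}\le v_0$. So every $\nu_t$ is at most $\sqrt\gamma\,u_0$, as Theorem 6 requires.

A round of Algorithm 1 is Lipschitz on bounded sets for $\|\cdot\|_n$, uniformly in $n$, because of the ridge term. By induction, the actual iterates and these fixed-coefficient iterates differ by $o(1)$ in $L^2$. It suffices to analyze the latter.

We claim that, for all $\mu_0$ as above and all $\nu\ge0$,
$$\inf_{f\in\mathcal F}V_\nu(f)\le\frac{\rho}{1-\rho}\,\nu .\tag{13}$$
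The space $\mathcal F$ is dense in $C^1[0,\Lambda]$ for every $\Lambda$. To see this, apply a functional annihilating $\mathcal F$ to $(\lambda+u)^{-1}$. The result is analytic in $u$ at infinity and has zeros accumulating there, so it vanishes. Its expansion in $1/u$ shows that the functional annihilates all polynomials. We may therefore use any smooth $f$ in (13).

If $b=b_\nu(f)<1$, direct substitution gives
$$V_\nu\Big(\frac f{1-b}\Big)=\frac{\operatorname{err}_\nu(f)-\nu b^2}{(1-b)^2}.$$
Let $\nu>0$ and $\rho<\rho'<1$. Theorem 3 provides $f$ with $\operatorname{err}_\nu(f)\le\rho'\nu$. Since $\operatorname{err}_\nu(f)\ge\nu(2b-1)$, we have $b<1$. Furthermore,
$$\frac{\rho'-b^2}{(1-b)^2}\le\frac{\rho'}{1-\rho'},$$
as this is equivalent to $(b-\rho')^2\ge0$. Letting $\rho'\downarrow\rho$ proves (13) for $\nu>0$.

For $\nu=0$, take $f=\lambda/(\lambda+u)$ and let $u\to0$. Then $\operatorname{err}_0(f)\to0$ and $b\to\gamma(c-p(p+c-1))\le\rho$, where $p=\mu_0(\{0\})$. This completes the proof of (13).

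The quantity $\min_{w\in\mathbb R^K}\{V_\nu(f_w)+|w|^2/K\}$ is upper semicontinuous in $(\mu_0,\nu)$. As $K\to\infty$ it decreases to the infimum in (13). The pairs $(\mu_0,\nu)$ with $\nu\le\sqrt\gamma\,u_0$ form a compact set. By Dini's theorem there are numbers $\varepsilon_K\to0$, independent of $\mu_0$ and $t$, such that
$$v_{t+1}\le\frac\rho{1-\rho}\,\nu_t+\varepsilon_K .$$
Consequently
$$\nu_{t+1}\le q\,\nu_t+\frac{\sigma^2+\varepsilon_K}{\delta},\qquad q=\frac{\rho(1-\delta)}{\delta(1-\rho)}.$$
We have $q<1$ exactly when $\delta>\rho$. Iterating,
$$\nu_{K-1}\le q^{K-1}\sqrt\gamma\,u_0+(\sigma^2+\varepsilon_K)\frac{1-\rho}{\delta-\rho}.$$
Projection onto the column space of $X$ cannot increase the error. So the limiting error of the output is at most
$$(1-\rho)^2v_K+\rho^2\nu_{K-1}\le\rho\,\nu_{K-1}+\varepsilon_K .$$
Taking $K$ large proves the theorem for bounded noise.

For Gaussian noise, replace $\xi_e$ by $\xi_e\mathbf 1\{|\xi_e|\le\Lambda\}$. This is centered and has smaller variance, so the same $K$ works for every $\Lambda$. The output is Lipschitz in the data on bounded sets, uniformly in $n$. It also grows at most linearly, because $\|\widehat M_{t+1}\|_n\le\|Y_t\|_n$. Letting $\Lambda\to\infty$ completes the proof. $\blacksquare$

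Theorem 2 shows that the constant in Theorem 7 cannot be lowered uniformly in $\kappa$. It also shows that no bound proportional to $\sigma^2$ holds when $\delta\le\rho$. For $\sigma=0$ and $X=I$, Theorem 7 completes every flat matrix to any prescribed accuracy from $(1+\epsilon)\,\theta(d+L-\theta)$ random entries.

## 5 Conclusion

We have determined the optimal error of low-rank multi-label learning with randomly missing labels, for flat predictors of proportional rank. The error is that of a known generic subspace with the same number of parameters, and it is attained in polynomial time. The analysis supports the idea of treating the tail singular values separately. Removing the tail, with a correction for its interaction with the head, reaches the parameter count at ranks where the trace norm provably fails.

The result has three limitations. The noiseless guarantee is arbitrarily small mean squared error, not exact recovery. The number $K$ comes from a compactness argument and is not explicit. Ranks $\theta=o(L)$ are not covered.
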